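\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}

\title{\bf The Complexity of the Singular Values\\ of Zero-Padded Convolutional Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
All singular values of a convolutional layer that wraps around an $n\times n$ image can be found in time nearly linear in $n^2$. We show that, under the hyperclique hypothesis, this is impossible for layers that pad with zeros: even $3\times3$ layers with $m$ channels admit no $n^{5/2-\delta}\poly(m)$ algorithm. We also compute all singular values of any zero-padded $k\times k$ layer in $\tO(kn^3m^3)$ arithmetic operations, without fast matrix multiplication. Any exponent below $3$ would beat exhaustive search for cliques by a polynomial factor, which is known to be possible only with fast matrix multiplication. Both results extend to inputs of any dimension.
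\end{abstract}

\section{Introduction}

A linear layer stretches signals and gradients by factors that lie between its smallest and largest singular values. These numbers therefore govern the stability of training, and the largest of them enters bounds on generalization \citep{bartlett}. For a convolutional layer they are hard to get at, because a small kernel describes a very large matrix.

\citet{sedghi} removed this difficulty for layers that wrap around the edges of the image. The Fourier transform splits such a layer into one $m\times m$ matrix per frequency, where $m$ is the number of channels. All $mn^2$ singular values on an $n\times n$ image then cost $O(n^2m^2(m+\log n))$ operations.

Most layers in use pad the image with zeros instead. This changes only the outputs near the edge, but it destroys the splitting, and the wrap-around spectrum can be misleading. For example, a shift by one pixel is orthogonal if it wraps around and singular if it does not. One would like an algorithm for zero padding that is as fast as the one for wrapping around. We give evidence that none exists, and we identify the price of the boundary.

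\paragraph{Summary of Results:}
We consider the problem of approximating every singular value to within $\eps$, at a cost polylogarithmic in $1/\eps$. For images we prove the following.
\begin{itemize}
\item For every $k\times k$ kernel, $\tO(kn^3m^3)$ arithmetic operations suffice (Theorem~\ref{t:upper}). For almost every kernel the algorithm finds the exact polynomial whose roots are the squared singular values.
\item Our main result (Theorem~\ref{t:lower}) is a reduction in the other direction. Suppose that $3\times3$ layers can be handled in time $n^\gamma\poly(m,\log(n/\eps))$. Then $\kappa$-cliques on $V$ vertices can be counted in time $V^{\gamma\kappa/3+O(1)}$ in graphs, and in time $V^{2\gamma\kappa/5+O(1)}$ in $3$-uniform hypergraphs.
\item The bound $\tO(kn^3m^3)$ also holds for bit operations, for all singular values that do not belong to a large tight cluster (Theorem~\ref{t:bits}).
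\end{itemize}
Every known polynomial improvement on exhaustive search for cliques in graphs uses fast matrix multiplication \citep{nesetril}, and it is conjectured that this is necessary \citep[see][]{abboud}. Under that conjecture, the exponent $3$ is optimal among algorithms that, like ours, do without it. For $3$-uniform hypergraphs, the \emph{hyperclique hypothesis} says that no algorithm at all detects $\kappa$-cliques in time $O(V^{\kappa-\delta})$, for any $\kappa>3$ and $\delta>0$. Its failure would give an exponentially faster algorithm for Max-3-SAT \citep{lincoln}. Under this hypothesis $\gamma\ge5/2$. For inputs with $d$ spatial dimensions the exponents of $n$ are as follows.

\begin{center}
\begin{tabular}{lcc}
\hline
 & $d=2$ & any $d\ge2$\\
\hline
wrapping around, by the method of \citet{sedghi} & $2$ & $d$\\
zero padding, algorithm & $3$ & $2d-1$\\
zero padding, lower bound from cliques & $3$ & $2d-1$\\
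zero padding, lower bound from hypercliques & $5/2$ & $(3d-1)/2$\\
\hline
\end{tabular}
\end{center}

The lower bounds are conditional. They concern the whole spectrum at high accuracy, and say nothing about the operator norm alone. We leave open the gap between $5/2$ and $3$ for unrestricted algorithms, and whether the exponent $3$ can be reached in bit operations for arbitrarily clustered spectra.

\paragraph{Related work:}
Work on zero-padded layers has concentrated on upper bounds for the largest singular value \citep{araujo,singla,delattre} and on the limiting distribution of the singular values \citep{yi}. To get all of them to a prescribed accuracy one can use the Lanczos method or that of \citet{wiedemann}, at a cost of $\tO(n^4m^3)$ arithmetic operations. The best exponent that we know how to extract from general methods for banded or planar matrices is $\omega+1$, where $\omega$ is the exponent of matrix multiplication. This exceeds $3$ unless $\omega=2$. If only a few singular values are wanted, nested dissection \citep{lipton} is cheaper.

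A zero-padded layer is a two-level block Toeplitz matrix. For one level there are nearly linear solvers \citep[see][]{beckermann} and fast eigenvalue methods based on asymptotic expansions \citep[see][]{bogoya}. Carrying such methods over to two levels is an old challenge \citep{khalil}. \citet{musco} derive hardness of spectral sums from triangle detection, for matrices whose entries can be chosen freely. We know of no earlier superlinear lower bound, conditional or not, for the spectrum of a convolution with a small kernel.

Our proofs borrow several ideas. Lemma~\ref{l:collar} is the stencil algorithm of \citet{ahmad}, which we reprove to track channels and rounding. Our upper bound combines it with Wiedemann's method. The lower bound uses perturbation gadgets \citep{kempe}, the determinant identity behind trace formulas for quantum graphs \citep{kottos}, and the sliding window with which \citet{lincoln} turn cliques into cycles. Encoding computations in translation-invariant systems is familiar from many-body physics \citep{gottesman}. Section~\ref{s:bits} analyzes a form of filter diagonalization \citep{wall,mandelshtam}.

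\paragraph{Overview of the Analysis:}
Apply a layer repeatedly to an image. A pixel at distance $t$ from the edge does not feel the padding for about $t$ steps, so it can be advanced that many steps at once with the Fourier transform. Watching the edge therefore costs about $n$ operations per step. After a tiny perturbation of the kernel, $O(mn^2)$ consecutive values at one corner determine the spectrum. This gives the exponent $3$.

For the lower bound we build a layer in which signals travel along straight tracks and change tracks at the boundary. Its singular values reveal a weighted count of the closed orbits of any given length. The place where a signal meets the boundary serves as a register of $\log n$ bits. We choose $n$ to be a product of many small coprime numbers, so that a kernel with $n^{o(1)}$ entries can read and write this register one residue at a time. A closed orbit can then check all pairs among variables totalling $2\log n$ bits. The Fourier variable dual to the length of the orbit supplies another $\log n$ bits. Thus $n^{2+o(1)}$ singular values encode a search over $n^{3-o(1)}$ possibilities.

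\paragraph{Notation:}
Let $[n]=\{0,\dots,n-1\}$ and $\ii=\sqrt{-1}$. Matrix norms are operator norms. Fix $d\ge2$ and let $\Omega=[n]^d$. A kernel of width $k=2\rho+1$, with $1\le\rho<n$, is a family of matrices $K_p\in\R^{m\times m}$ indexed by $p\in\{-\rho,\dots,\rho\}^d$. Its \emph{zero-padded layer} is the matrix $T$ of order $N=mn^d$ given by
\[
(Tx)_u=\sum_{p\,:\,u+p\in\Omega}K_p\,x_{u+p},\qquad u\in\Omega .
\]
Unequal numbers of input and output channels are covered by adding zero channels. Input kernels are scaled to have entries in $[-1,1]$. Let $S$ be the $n\times n$ shift with $Se_j=e_{j+1}$ for $j<n-1$ and $Se_{n-1}=0$, and let $S_a$ be $S$ acting along axis $a$ of $\Omega$. Arithmetic operations are field operations, comparisons and radicals, and roots of unity are available. The notation $\tO$ hides powers of logarithms of the sizes and inverse accuracies involved. We write $[z^L]f$ for the coefficient of $z^L$ in $f$.

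\section{Analysis}

\subsection{Watching the boundary}

Regard $\Omega$ as a subset of the torus $\Z_{2n}^d$. Let $C$ be the wrap-around layer with kernel $K$ on this torus, and let $P$ set the pixels outside $\Omega$ to zero. Since $\rho<n$, we have $(PC)^jx=T^jx$ for every $x$ supported in $\Omega$.

Let $\cN_r$ be the set of pixels with some coordinate within cyclic distance $r$ of $0$ or of $n$. It is a union of $2d$ slabs. If $u\notin\cN_r$, then the cube of radius $r$ around $u$ either lies in $\Omega$ or is disjoint from it.

\begin{lemma}[after \citealp{ahmad}]\label{l:collar}
Let $A$ be $PC$ or $C$. Given $x$ and $L$, the restrictions of $Ax,\dots,A^Lx$ to $\cN_\rho$ can be computed in $\tO(kn^{d-1}m^2L+n^dm^3)$ operations.
\end{lemma}

\begin{proof}
Write $A=P'C$, where $P'$ is $P$ or $I$. The value $(A^tx)_u$ is a sum over paths in the cube of radius $\rho t$ around $u$. If $u\notin\cN_{\rho t}$ then $P'$ is constant on that cube, so
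\begin{equation}\label{e:far}
(A^tx)_u=(P'C^tx)_u\qquad\text{for }u\notin\cN_{\rho t}.
\end{equation}

Let $t$ be a power of two and $j\in\{1,2,3\}$. From $x$ on $\cN_{(j+1)\rho t}$ we can get $C^tx$ on $\cN_{j\rho t}$ as follows. Extend $x$ by zero. Regard each slab of $\cN_{4\rho t}$ as a torus of thickness $8\rho t+1$, or use the whole torus if $8\rho t+1\ge2n$, and apply the $t$th power of the wrap-around layer there. The pixels that we want do not feel the artificial wrapping. This takes $O(m)$ FFTs and one $m\times m$ matrix-vector product per frequency, or $\tO(ktn^{d-1}m^2)$ operations. The matrices are the $t$th powers of the Fourier transform of $K$. We compute them once for each $t$ and each axis, at a total cost of $\tO(n^dm^3)$.

Now define a procedure $\mathrm{Advance}(t)$. It receives $x$ on $\cN_{2\rho t}$, returns $A^tx$ on $\cN_{\rho t}$, and reports $Ax,\dots,A^tx$ on $\cN_\rho$. For $t=1$, use the previous paragraph. To carry out $\mathrm{Advance}(2t)$, given $x$ on $\cN_{4\rho t}$, do the following.
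\begin{enumerate}
\item Compute $x'=A^tx$ on $\cN_{\rho t}$ by $\mathrm{Advance}(t)$, and on the rest of $\cN_{3\rho t}$ by \eqref{e:far}.
\item Compute $A^tx'$ on $\cN_{\rho t}$ by $\mathrm{Advance}(t)$, and on the rest of $\cN_{2\rho t}$ by \eqref{e:far}.
\end{enumerate}
The cost satisfies $c(2t)\le2c(t)+\tO(ktn^{d-1}m^2)$. One call with $L\le t<2L$ proves the lemma.
\end{proof}

\subsection{The spectrum from one pixel}

Let $g\in\R^N$ equal $1$ in every channel of the corner pixel $0$, and $0$ elsewhere. Call $g$ \emph{cyclic} for $M$ if $g,Mg,\dots,M^{N-1}g$ are linearly independent. With $\beta=2(n+1)^2$, define the zero-padded layer
\[
T_0=I\otimes\diag(1,\dots,m)+\sum_{a=1}^d\beta^{-a}(S_a+S_a^T)\otimes I_m .
\]
It has width $3$ and norm at most $m+1$.

\begin{lemma}\label{l:cyclic}
For every $T$, there are fewer than $N^2$ real numbers $s$ for which $g$ is not cyclic for $M_s=(T+sT_0)^T(T+sT_0)$.
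\end{lemma}

\begin{proof}
The eigenvalues of $S+S^T$ are $2\cos(\pi j/(n+1))$ for $1\le j\le n$. They lie in $(-2,2)$ and are at least $4/(n+1)^2$ apart. The eigenvectors are sine vectors whose first entry is nonzero. Hence $T_0$ has an orthogonal eigenbasis, no member of which is orthogonal to $g$, with eigenvalues
\[
c+\sum_a2\beta^{-a}\cos\frac{\pi j_a}{n+1},\qquad 1\le c\le m,\quad 1\le j_a\le n .
\]
These are positive. They are also distinct, because $4/(\beta-1)<4/(n+1)^2$, so the first term in which two of them differ outweighs all later terms. Thus $g$ is cyclic for $T_0^2$.

The polynomial $\det[g,M_sg,\dots,M_s^{N-1}g]$ has degree at most $N(N-1)$ in $s$. Its coefficient in that degree is the same determinant for $T_0^2$, which is nonzero.
\end{proof}

We use two classical algorithms.

\begin{proposition}[\citealp{brent,pan}]\label{p:classical}
If a sequence satisfies a linear recurrence of order at most $N$, its minimal polynomial can be found from its first $2N$ terms in $\tO(N)$ arithmetic operations. If a polynomial of degree $N$ has all its roots in the unit disc, they can all be found to within $\eps$ in $\tO(N)$ arithmetic operations.
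\end{proposition}

\begin{theorem}\label{t:upper}
There is a randomized algorithm that always returns all singular values of a zero-padded layer, with multiplicity, to within $\eps$. Its expected number of arithmetic operations is $\tO(kn^{2d-1}m^3)$.
\end{theorem}

\begin{proof}
Choose $s$ uniformly among the first $2N^2$ positive multiples of $\eps/(4N^2(m+1))$. The singular values of $T'=T+sT_0$ are within $\eps/2$ of those of $T$. The matrix
$H=\left(\begin{smallmatrix}0&T'\\T'^T&0\end{smallmatrix}\right)$
is a zero-padded layer of width $k$ with $2m$ channels, and
\[
\mu_j:=g^TM_s^jg=(0,g)^TH^{2j}(0,g).
\]
The corner belongs to $\cN_\rho$. So Lemma~\ref{l:collar}, with $L=4N$, yields $\mu_0,\dots,\mu_{2N-1}$ in $\tO(kn^{2d-1}m^3)$ operations.

Compute the minimal polynomial $\chi$ of this sequence. It divides the characteristic polynomial of $M_s$, so the two are equal if $\deg\chi=N$. This happens when $g$ is cyclic, since then $(\mu_{i+j})_{i,j\in[N]}$ is a nonsingular Gram matrix. By Lemma~\ref{l:cyclic} the probability is at least $1/2$, and otherwise we start again. Finally, rescale $\chi$, find the eigenvalues of $M_s$ to within $\eps^2/4$, replace each approximation by the nearest nonnegative real number, and take square roots.
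\end{proof}

By Lemma~\ref{l:cyclic}, the kernels for which $g$ is not cyclic for $T^TT$ form a proper algebraic subset. For every other kernel we may take $s=0$, and then $\chi(\lambda)=\det(\lambda I-T^TT)$ exactly.

\section{Hardness}

A $\kappa$-clique in an $h$-uniform hypergraph is a set of $\kappa$ vertices all of whose $h$-element subsets are edges. Put
\[
\gamma_h=1+\frac{h(d-1)}{h-1},\qquad\text{so that}\qquad\gamma_2=2d-1,\quad\gamma_3=\frac{3d-1}2 .
\]

\begin{theorem}\label{t:lower}
Fix $d,h\ge2$. Suppose that some algorithm finds all singular values of every zero-padded layer of width $3$ to within $\eps$ in time $O(n^\gamma(m\log(n/\eps))^c)$, for constants $\gamma\ge d$ and $c$. Then there is a constant $c'$ such that, for infinitely many $\kappa$, the $\kappa$-cliques of an $h$-uniform hypergraph on $V$ vertices can be counted in time $O(V^{\kappa\gamma/\gamma_h+c'})$.
\end{theorem}

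For fixed $\kappa$ the reduction is deterministic, makes $O(1)$ calls to the supposed algorithm, works with numbers of $O(\log V)$ bits, and does not use fast matrix multiplication. It therefore applies whether time is counted in arithmetic operations or in bit operations, and to randomized algorithms as well. We go from singular values to traces, from traces to circuits, and from circuits to cliques.

\subsection{Traces}

Let $\nu=2n$. On functions on the torus $\Z_\nu^d$, let $X_a$ be the cyclic shift along axis $a$, and let $E_a$ be the projection onto the pixels whose $a$th coordinate is $0$. Call a matrix \emph{simple}, with $m$ channels, if it has the form
\[
\sum_FF\otimes B_F,\qquad F\in\{I\}\cup\{X_a,\,X_a^{-1},\,E_a:1\le a\le d\},
\]
where the $B_F$ are complex $m\times m$ matrices of norm $O(1)$. Without the $E_a$ this would be a wrap-around layer. The next lemma shows that zero padding provides them.

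\begin{lemma}\label{l:trace}
Let $U$ be a product of $O(1)$ simple unitary matrices with $m$ channels. Then $\tr U^L$ can be found to within $\eta$ from the singular values of two real zero-padded layers on $\Omega$, of width $3$ and with $O(m)$ channels, given to within $(\eta/(nmL))^{O(1)}$. The remaining work is $\tO(n^dm+m^2)$.
\end{lemma}

\begin{proof}
If $U=U_f\cdots U_1$, take $f$ copies of the channels and let $\widetilde U$ map copy $j-1$ to copy $j\bmod f$ by $U_j$. Then $\widetilde U$ is simple and unitary, and $\tr\widetilde U^{fL}=f\tr U^L$. So we may assume that $U$ is simple.

Let $\lambda_1\le\dots\le\lambda_D$ be the eigenvalues of $H=(U+U^*)/2$. They lie in $[-1,1]$, and
\[
\operatorname{Re}\tr U^L=\sum_j\cos(L\arccos\lambda_j).
\]
Each term is a Chebyshev polynomial, which is $L^2$-Lipschitz on $[-1,1]$ and can be evaluated in $O(\log L)$ operations. Replacing $U$ by $e^{-\ii\pi/(2L)}U$ gives the imaginary part. It remains to obtain the $\lambda_j$ from one zero-padded layer.

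\emph{Folding.} For $x\in[n]$, identify the points $x$ and $\nu-1-x$ of $\Z_\nu$ with two channels at position $x$. Since $I-SS^T$ and $I-S^TS$ project onto the first and last positions, the cyclic shift and the projection onto $0$ become
\[
\begin{pmatrix}S&I-SS^T\\I-S^TS&S^T\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}I-SS^T&0\\0&0\end{pmatrix}.
\]
Folding every axis gives
\[
H=H_0+\sum_{F\in\{S_a,S_a^T\,:\,1\le a\le d\}}FF^T\otimes B'_F ,
\]
where $H_0$ is a complex Hermitian zero-padded layer of width $3$ with $2^dm$ channels, and the $B'_F$ are Hermitian.

\emph{Removing the boundary terms.} With $Y_{F,\pm}=F\otimes(B'_F\pm I)/2$ we have
\[
FF^T\otimes B'_F=Y_{F,+}Y_{F,+}^*-Y_{F,-}Y_{F,-}^* .
\]
So $H=H_0-YJY^*$, where $Y$ is the row of these $4d$ blocks and $J$ is block diagonal, with $2d$ blocks $-I$ and $2d$ blocks $I$. For $\Lambda\ge2$ let
\[
H_\Lambda=\begin{pmatrix}H_0&\Lambda Y\\\Lambda Y^*&\Lambda^2J\end{pmatrix}.
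\]
This is a Hermitian zero-padded layer of width $3$. For real $z$ with $|z|\le2$, the block $\Lambda^2J-zI$ has $2dD$ negative eigenvalues. Its Schur complement in $H_\Lambda-zI$ is
\[
H_0-zI-\Lambda^2Y(\Lambda^2J-zI)^{-1}Y^*,
\]
which is within $\xi=4\|Y\|^2/\Lambda^2$ of $H-zI$. Inertia is additive over Schur complements. So the number of eigenvalues of $H_\Lambda$ below $z$, less $2dD$, lies between $\#\{j:\lambda_j<z-\xi\}$ and $\#\{j:\lambda_j<z+\xi\}$. If $\xi<1$, it follows that eigenvalue number $2dD+j$ of $H_\Lambda$ is within $\xi$ of $\lambda_j$. We take $\Lambda$ to be a large enough polynomial in $nmL/\eta$.

\emph{Making the layer real and positive.} Replace each coefficient $B$ of the kernel of $H_\Lambda$ by
$\left(\begin{smallmatrix}\operatorname{Re}B&-\operatorname{Im}B\\\operatorname{Im}B&\operatorname{Re}B\end{smallmatrix}\right)$.
This gives a real symmetric layer in which every multiplicity is doubled. Add $O(\Lambda^2)I$ to make it positive definite, so that its singular values are its eigenvalues, and rescale. Rounding the kernel to $O(\log(nmL/\eta))$ bits changes these by a negligible amount.
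\end{proof}

\subsection{Circuits}

Let $q_1,\dots,q_r$ be pairwise coprime, with $q_1$ even, and let $\nu=q_1\cdots q_r$. We consider a \emph{register} $x\in\Z_\nu^{d-1}$ and a \emph{parameter} $t\in\Z_\nu$. Their \emph{digits} are the residues $x_a\bmod q_i$ and $t\bmod q_i$, regarded as elements of $[q_i]$. By the Chinese remainder theorem, the digits vary independently and determine $x$ and $t$.

A \emph{gate} is a matrix $Q(t)$, with rows and columns indexed by register values, of one of two kinds. A \emph{reset} of a register digit has entry $1$ when the row and column agree in all other digits, and $0$ otherwise. A \emph{test} is diagonal, and its entry at $x$ is a given $\{0,1\}$-valued function of at most $h$ digits of $x$ and $t$. The \emph{value} of a circuit $Q_1,\dots,Q_D$ is the integer
\[
\sum_{t\in\Z_\nu}\tr\big(Q_D(t)\cdots Q_1(t)\big).
\]
Evaluating this column by column takes about $\nu^{2d-1}$ operations.

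\begin{proposition}\label{p:circuit}
Fix $d,h,r,D$, and suppose that every $q_i$ is $O(V)$. The value of a circuit with $D$ gates can be computed from the singular values of $O(1)$ zero-padded layers of width $3$, with $n=\nu/2$ and $m=O(V^{h(d+1)})$, given to $O(\log V)$ bits. The remaining work is $O(n^dV^{c_0})$, where $c_0$ depends only on $d$ and $h$.
\end{proposition}

\begin{proof}
Write the pixels of $\Z_\nu^d$ as $(x,y)$, with $x\in\Z_\nu^{d-1}$ and $y\in\Z_\nu$. Let $\zeta=e^{2\pi\ii/\nu}$. On functions of $x$, let $X^\alpha$ be translation by the vector $\alpha$, and let $Z^\beta$ be multiplication by $\zeta^{\beta\cdot x}$.

\emph{Tracks.} A track $\tau$ is a set of channels, one of which is called its \emph{port}, together with a \emph{step}. The step permutes the pairs (pixel, channel) and multiplies by phases. Start in the port at $(x,0)$, and take steps until the first return to the port at a pixel with $y=0$. Let $\Theta_\tau(z)$ be the resulting operator on functions of $x$, with a factor $z$ for each step. We use two kinds of tracks, each built from a divisor $q$ of $\nu$.

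A \emph{shift track} is specified by $\alpha\in[q]^{d-1}$. Its channels are $j\in[q]$, and its port is $0$. A step adds $1$ to $y$, adds $1$ to each $x_a$ with $j<\alpha_a$, and then adds $1$ to $j$ modulo $q$. The first return takes $\nu/q$ periods of $q$ steps, so
\[
\Theta_\tau(z)=z^\nu X^{\alpha\nu/q}.
\]

A \emph{phase track} is specified by $\beta\in[q]^{d-1}$ and $e\in[q]$. Its channels are the pairs $(j,f)\in[q+e]\times\{0,1\}^{d-1}$, and its port is $(0,0)$. If $j<q$, a step begins with the following \emph{move}.
\begin{enumerate}
\item Multiply by $\zeta^{\beta_a\nu/q}$ for each $a$ with $f_a=0$.
\item Subtract $1$ from every $x_a$, and add $1$ to $y$.
\item Flip each $f_a$ for which now $x_a=0$. Then flip every $f_a$ if now $y=0$.
\end{enumerate}
In all cases the step ends by adding $1$ to $j$ modulo $q+e$.

Starting from the port at $(x,0)$, the condition $j=y=0$ first recurs after $\nu/q$ periods, which contain $\nu$ moves. The coordinate $x_a$ reaches $0$ exactly once, at the move whose number in $\{1,\dots,\nu\}$ is congruent to the initial $x_a$. The coordinate $y$ reaches $0$ only at the last move. So the number of times that the factor for $a$ is applied is congruent to $x_a$ modulo $\nu$. Also each $f_a$ is flipped twice, and $x$ returns to its initial value. Hence
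\[
\Theta_\tau(z)=z^{\nu+e\nu/q}Z^{\beta\nu/q}.
\]

For any family of tracks, let $W$ perform one step on all of them. It is a product of $O(d)$ simple unitaries: one for the phases, one for the motion along each axis, one for the flips on each coordinate hyperplane, and one for advancing $j$.

\emph{Gates as sums of tracks.} The reset of the digit $x_a\bmod q_i$ is the sum of the translations of $x_a$ by the $q_i$ multiples of $\nu/q_i$. For a test, let $q=O(V^h)$ be the product of the distinct moduli that it involves. Its entry is $q$-periodic in $t$ and in each $x_a$. It is therefore a combination of the characters $\zeta^{(\beta\cdot x+et)\nu/q}$, with coefficients of modulus at most $1$. In both cases we obtain a set $\mathcal T_i$ of tracks such that
\[
Q_i(t)=\widehat Q_i(\zeta^t),\qquad\text{where}\quad\widehat Q_i(z)=\sum_{\tau\in\mathcal T_i}c_\tau\Theta_\tau(z),\quad|c_\tau|\le1 .
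\]
We use separate tracks for each gate. Let $R$ be their total number. Together they have $O(V^{h(d+1)})$ channels.

\emph{Joining the tracks.} Define an $R\times R$ matrix $G$ by $G_{\tau'\tau}=c_{\tau'}/R$ if $\tau\in\mathcal T_i$ and $\tau'\in\mathcal T_{i+1}$ for some $i$, with indices modulo $D$, and $G_{\tau'\tau}=0$ otherwise. Then $\|G\|\le1$. Add $R$ dummy shift tracks with $q=1$, and let
\[
\widehat G=\begin{pmatrix}G&(I-GG^*)^{1/2}\\(I-G^*G)^{1/2}&-G^*\end{pmatrix}\begin{pmatrix}uI&0\\0&vI\end{pmatrix}.
\]
This matrix is unitary when $|u|=|v|=1$. Let $\Pi$ be the projection onto the ports at pixels with $y=0$. Let $\widehat G$ act on the range of $\Pi$ by mixing the $2R$ ports at each pixel, and put
\[
U=(I-\Pi+\widehat G\Pi)W,\qquad U_0=(I-\Pi)W .
\]
The first factor of $U$ is simple, so Lemma~\ref{l:trace} applies to $U$ whenever $|u|=|v|=1$.

\emph{Counting closed orbits.} On the range of $\Pi$, the operator $\Theta(z)=z\Pi W(I-zU_0)^{-1}\Pi$ sums over paths up to their first return. It is therefore the direct sum of the $\Theta_\tau(z)$. Since $U=U_0+\widehat G\Pi W$, Sylvester's determinant identity gives
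\[
\det(I-zU)=\det(I-zU_0)\,\det\big(I-\widehat G\,\Theta(z)\big).
\]
Taking logarithms of formal power series,
\begin{equation}\label{e:orbits}
\sum_{L\ge1}\frac{z^L}{L}\big(\tr U^L-\tr U_0^L\big)=\sum_{j\ge1}\frac1j\tr\big((\widehat G\,\Theta(z))^j\big).
\end{equation}
The $j$th term on the right is homogeneous of degree $j$ in $(u,v)$ and divisible by $z^{j\nu}$, while $U_0$ does not depend on $u,v$. So $\tr U^L$ has total degree at most $L/\nu$ in $(u,v)$.

Compare the coefficients of $u^Dv^0$ in \eqref{e:orbits}. When $v=0$, the matrix $\widehat G\,\Theta$ is block triangular and the dummy tracks do not contribute. The trace of its $D$th power is then a sum over the ways of choosing one track for each gate, with each choice counted once for each of its $D$ cyclic rotations. Thus
\[
[u^Dv^0]\tr U^L=LR^{-D}\,[z^L]\tr\big(\widehat Q_D(z)\cdots\widehat Q_1(z)\big).
\]
The exponents of $z$ in the last trace lie in $[D\nu,2D\nu)$. Summing over $z=\zeta^t$ keeps those divisible by $\nu$ and multiplies their coefficients by $\nu$. The value of the circuit is therefore
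\[
R^D\sum_{j=D}^{2D-1}\frac1j\,[u^Dv^0]\tr U^{j\nu}.
\]
The traces here have degree less than $2D$ in $(u,v)$. So the coefficients are found by a discrete Fourier transform, with $u$ and $v$ ranging over the $2D$th roots of unity. The value is an integer, so it is enough to know each trace to within $R^{-D}/4$. Lemma~\ref{l:trace} now completes the proof, since the factors of $U$ can be computed to $O(\log V)$ bits in time polynomial in the number of channels and $\log V$.
\end{proof}

\subsection{Cliques}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Fix $r\ge h$, and let the vertex set be $[V]$ with $V\ge2$. Let $q_i$ be the least power of the $i$th prime that is at least $V$. Then $q_i=O(V)$ and $n=\nu/2=O(V^r)$. The register has $w=(d-1)r$ digits, which we number $x^{(1)},\dots,x^{(w)}$. The parameter has digits $t^{(1)},\dots,t^{(r)}$. Put
\[
\ell=\Big\lfloor\frac{h(w-1)}{h-1}\Big\rfloor,\qquad\kappa=\ell+r\ge\gamma_hr-3 .
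\]

A \emph{slide} is the following sequence of gates. For $i=1,\dots,w-1$ in turn, reset $x^{(i)}$ and test that $x^{(i)}=x^{(i+1)}$ as integers. Then reset $x^{(w)}$ and test that $x^{(w)}<V$. The effect is to drop the first digit, move the others down, and append an arbitrary vertex, each outcome with weight $1$. The trace of $\ell$ consecutive slides therefore has exactly one term for each cyclic sequence $(v_j)_{j\in\Z_\ell}$ of vertices. Before the $j$th slide, the register holds $v_j,\dots,v_{j+w-1}$.

Any nonempty set of at most $h$ positions on the cycle $\Z_\ell$ leaves a gap of length at least $\ell/h$ between two consecutive members. It therefore lies in an arc of at most $\ell-\ell/h+1\le w$ positions. So for every $h$ of the $\kappa$ symbols
\[
v_0,\dots,v_{\ell-1},\ t^{(1)},\dots,t^{(r)}
\]
there is a moment between slides at which all of them are digits of $x$ or $t$. At that moment insert a test that they are $h$ distinct vertices forming an edge. The number of gates does not depend on $V$, and the value of the circuit is $\kappa!$ times the number of $\kappa$-cliques.

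By Proposition~\ref{p:circuit} and the assumed algorithm, this value can be computed in time $O(n^\gamma V^{c_1})$, with $c_1$ independent of $r$. Since $r\le(\kappa+3)/\gamma_h$, this is $O(V^{\kappa\gamma/\gamma_h+c'})$ with $c'=c_1+3\gamma/\gamma_h$.
\end{proof}

If $\gamma<\gamma_h$, the exponent is below $\kappa-1$ for large $r$. This gives the two lower bounds in the table.

\section{Finite precision}\label{s:bits}

The numbers $\mu_j$ in the proof of Theorem~\ref{t:upper} may be very long. Here we replace powers by Chebyshev polynomials, so that short numbers suffice. Scale the kernel so that $\|\sum_pK_pe^{\ii p\cdot\theta}\|\le1/2$ for all $\theta\in\R^d$. Let $H=\left(\begin{smallmatrix}0&T\\T^T&0\end{smallmatrix}\right)$. Its spectrum $\mathcal S$ is the multiset of singular values of $T$ and their negatives, and it lies in $[-1/2,1/2]$. A \emph{probe} is a vector $f\otimes v$ with $f\in\R^\Omega$ and $v\in\R^{2m}$.

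\begin{lemma}\label{l:stable}
For probes $g,g'$, the numbers $g^T\cos(j\arccos H)\,g'$ for $0\le j\le L$ can be computed to within $\eta\|g\|\|g'\|$ in $\tO(kn^{d-1}m^2L+n^dm^3)$ bit operations.
\end{lemma}

\begin{proof}
The Chebyshev recurrence iterates the zero-padded layer $\left(\begin{smallmatrix}2H&-I\\I&0\end{smallmatrix}\right)$, starting from $x_0=(Hg',g')$. Let $C$ be its wrap-around version and let $x_j=(PC)^jx_0$. We want $\bar g^Tx_j$, where $\bar g=(0,g)=f\otimes\bar v$.

For $|\cos\theta|\le1/2$, the powers of $\left(\begin{smallmatrix}2\cos\theta&-1\\1&0\end{smallmatrix}\right)$ have entries of the form $\pm\sin(l\theta)/\sin\theta$, and so have norm at most $3$. Hence the powers of $PC$, and of all the wrap-around layers in Lemma~\ref{l:collar}, have norm $O(1)$. Suppose each slab convolution has error at most $\xi$ relative to the norm of its input. Then the relative error $\eta_t$ of $\mathrm{Advance}(t)$ satisfies $\eta_{2t}=O(\eta_t+\xi)$ while $\eta_t\le1$, so $\eta_t\le t^{O(1)}\xi$. The same recurrence governs the repeated squaring of the Fourier transform of the kernel. Thus $O(\log(NL/\eta))$ bits suffice in Lemma~\ref{l:collar}.

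Let $y_j=(I-P)Cx_j$. This vector is supported in $\cN_\rho$, and is obtained by slab convolutions from $x_j$ on $\cN_\rho$. Since $x_{j+1}=Cx_j-y_j$,
\[
\bar g^Tx_j=\bar g^TC^jx_0-\sum_{l<j}\big((C^T)^{j-1-l}\bar g\big)^Ty_l .
\]
Apply Lemma~\ref{l:collar} to $PC$ and to $C^T$. The sum is then found, for all $j$, by one convolution in time for each pixel and channel of $\cN_\rho$. The first term equals $\bar v^T(C^j\tilde x)_0$, where $\tilde x_p=\sum_uf_u(x_0)_{u+p}$. A third application of Lemma~\ref{l:collar} gives it.
\end{proof}

\begin{theorem}\label{t:bits}
Let $1\le b\le2N$ and $0<\eps\le\delta\le1/2$. There is a randomized algorithm that covers $[0,1/2]$ by intervals of length at most $\delta$ and outputs a list for each, using
\[
b^{O(1)}\,\tO\big(kn^{d-1}m^2/\delta+n^dm^3\big)
\]
bit operations. With probability at least $1-1/N$, the following holds for every interval that has at most $b$ elements of $\mathcal S$ within distance $\delta$. Up to an error of $\eps$ in each entry, its list is a sub-multiset of $\mathcal S$ that contains all the elements lying in the interval.
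\end{theorem}

Taking $\delta=1/N$, the order of the average spacing, and $b$ polylogarithmic gives the bound of Theorem~\ref{t:upper} in bit operations.

\begin{proof}
Let the columns of $\Phi$ be $b$ independent probes with standard Gaussian factors. The inner product of such a probe with a unit vector has the form $f^TYv$, where $Y$ has Frobenius norm $1$ and hence $\|Y\|\ge(2m)^{-1/2}$. For $s>0$, it has modulus below $s^2(2m)^{-1/2}$ with probability at most $2s$.

Fix an ordered orthonormal eigenbasis of $H$, and let $Q$ consist of $b'\le b$ consecutive members. The estimate above bounds from below the distance from each of the first $b'$ columns of $Q^T\Phi$ to the span of the other $b'-1$. There are at most $4N^2$ choices of $Q$. So with probability at least $1-1/N$ we have $\|\Phi\|\le N^{O(1)}$ and, for all of them,
\[
Q^T\Phi\Phi^TQ\succeq a^2I,\qquad a=N^{-O(1)}.
\]
This survives rounding the Gaussian factors.

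Let $\tau$ be a small constant times $\eps a/b$. Let $\eta$ be a sufficiently high fixed power of $\tau/N$, and let $w=\delta/\sqrt{\log(1/\eta)}$. Write the eigenvalues of $H$ as $\cos\theta_j$ with $\theta_j\in[\pi/3,2\pi/3]$. Take a uniform grid of angles $\theta_0$ with spacing between $w/2$ and $w$, and use the intervals $\cos([\theta_0-w,\theta_0+w])$ that meet $[0,1/2]$. For each of them put
\[
\varphi(\theta)=e^{-(\theta-\theta_0)^2/w^2},\qquad\psi(\theta)=e^{\ii(\theta-\theta_0)/\delta},
\]
\[
B=\Phi^T\varphi^2(\arccos H)\,\Phi+\tau^2I,\qquad F=\Phi^T(\varphi^4\psi)(\arccos H)\,\Phi .
\]
The list consists of $\cos(\theta_0+\delta\arg z)$ for each eigenvalue $z$ of $B^{-1/2}FB^{-1/2}$ with $|z|\ge e^{-3}$.

To compute $B$ and $F$, replace $\varphi^2$ and $\varphi^4\psi$ by their even $2\pi$-periodizations. This changes their values at the $\theta_j$ by $O(\eta)$. The Fourier coefficients are Gaussians times $e^{\pm\ii l\theta_0}$, so the cosine series can be cut off at degree $L=\tO(1/\delta)$ with error $O(\eta)$. Lemma~\ref{l:stable}, followed by FFTs over the grid, gives all the matrices $B$ and $F$ within the stated time.

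For correctness, let $Q$ hold the eigenvectors with $|\theta_j-\theta_0|\le\delta$. By assumption there are at most $b$ of them. On the others $\varphi\le\eta$. Since $B\succeq\tau^2I$, discarding them and accounting for the errors above changes $B^{-1/2}FB^{-1/2}$ by at most $\eta(N/\tau)^{O(1)}\le\tau$. So let
\[
\Delta=\diag(\varphi(\theta_j)),\qquad\Psi=\diag(\psi(\theta_j)),\qquad Y=\Delta Q^T\Phi,
\]
and take $B=Y^TY+\tau^2I$ and $F=Y^T\Delta\Psi\Delta Y$. With $Z=\Delta YB^{-1/2}$ we have $B^{-1/2}FB^{-1/2}=Z^T\Psi Z$ and
\[
ZZ^T=\Delta^2-\tau^2\Delta(YY^T+\tau^2I)^{-1}\Delta .
\]
As $YY^T\succeq a^2\Delta^2$, this is within $\tau^2/a^2$ of $\Delta^2$. Its square root is therefore within $\tau/a$ of $\Delta$. By polar decomposition, $\|Z-\Delta O\|\le\tau/a$ for some $O$ with orthonormal rows.

Thus $Z^T\Psi Z$ is within $2\tau/a$ of the normal matrix $O^T\Delta\Psi\Delta O$, whose nonzero eigenvalues are the $\varphi(\theta_j)^2\psi(\theta_j)$. By the Bauer--Fike theorem and continuity of eigenvalues, the computed eigenvalues can be matched with those of this normal matrix to within $O(b\tau/a)$. Those with $|\theta_j-\theta_0|\le w$ have modulus at least $e^{-2}$, so their partners are kept. Each eigenvalue that is kept is matched with a nonzero one, whose argument $(\theta_j-\theta_0)/\delta\in[-1,1]$ it determines to within $O(b\tau/a)\le\eps$.
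\end{proof}

\end{document}
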